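# Proximal Point Algorithms with Harmonic Negative Inertia for Semistrictly Quasi-convex Pseudo-monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proximal point algorithm for equilibrium problems with a parameter-free form of negative inertia, in which the $j$-th most recent iterate has weight proportional to $1/j$. The feasible set is a bounded closed convex subset of a Hilbert space. The bifunction is uniformly continuous, pseudo-monotone and semistrictly quasi-convex in its second argument. Neither strong quasi-convexity nor a Lipschitz-type condition is assumed, and the step sizes are arbitrary. We prove that the smallest proximal gap among the first $n$ iterations tends to zero, at the dimension-free rate $O((\log n)^{-2/7})$ if the bifunction is Lipschitz continuous. If the feasible set is compact and the step sizes tend to infinity, explicitly selected iterates approach the solution set. For monotone, convex, Lipschitz continuous bifunctions, the average gap over a dyadic block of iterations is $O(1/\log n)$. We also show that, when the dimension may grow with $n$, no deterministic feasible inertial rule with step sizes bounded below has a worst-case gap of smaller order than $(\log n)^{-2}$ on the Lipschitz continuous pseudo-monotone class.

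**Keywords** Equilibrium problems · Proximal point algorithms · Negative inertia · Semistrict quasi-convexity · Lower bounds

**Mathematics Subject Classification** 90C33 · 90C26 · 47J25 · 68Q25

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem

$$\text{find }\bar x\in K\text{ with } f(\bar x,x)\ge 0\quad\forall x\in K, \tag{1}$$

and write $S$ for its solution set. This model covers optimization problems, variational inequalities and Nash equilibria (Blum and Oettli 1994). The existence theorem of Fan (1972) needs only quasi-convexity of $f(y,\cdot)$, whereas most algorithms need convexity.

Iusem and Lara (2022) went beyond convexity with the proximal step

$$x_{k+1}\in\operatorname*{arg\,min}_{x\in K}\Big\{f(y_k,x)+\frac1{2\beta_k}\|x-y_k\|^2\Big\},\tag{2}$$

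taken at $y_k=x_k$. They assumed that $f$ is pseudo-monotone, that $f(y,\cdot)$ is strongly quasi-convex with modulus $\gamma$, and that

$$f(x,z)-f(x,y)-f(y,z)\le\eta\big(\|x-y\|^2+\|y-z\|^2\big),\quad 12\eta<\gamma,\quad \frac1{\gamma-8\eta}<\beta_k<\frac1{4\eta}.\tag{3}$$

Grad et al. (2024) added inertia and relaxation. Després and Pischke (2026a, b) obtained rates and extensions to Hadamard spaces and manifolds. Izuchukwu et al. (2024), whose paper is our starting point, took $y_k=x_k+\theta(x_k-x_{k-1})$ and showed that every negative value $\theta\in(-1,0)$ is admissible. These analyses of (2) all retain strong quasi-convexity and essentially the conditions (3). Inertia therefore does not enlarge the class of problems that they solve.

Other methods avoid (3) by using more information. Yen and Muu (2020, 2021) move along normal vectors to sublevel sets. Their linesearch extragradient method needs only a Minty solution. In finite dimensions it has a subsequence converging to a point of zero proximal gap when $f(y,\cdot)$ is semistrictly quasi-convex.

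Negative inertia amounts to averaging past iterates. This idea goes back to Mann (1953), and Combettes and Glaudin (2017) unified it with inertial methods for quasinonexpansive maps. Its stabilizing effect is known for smooth games (Gidel et al. 2019) and in delayed feedback control (Dmitrishin et al. 2020). Without (3), however, the map defined by (2) can be set-valued and expansive. We ask whether a choice of $y_k$ alone can make up for this.

## 2 Motivation

In the traffic model discussed by Izuchukwu et al. (2024), $K$ is a polytope of flows and $f(y,x)=\langle F(y),x-y\rangle$, where $F$ gives the path costs. The inequality $f(y_k,x_{k+1})<0$ says that the flow $x_{k+1}$ is cheaper than the forecast $y_k$ at the costs generated by $y_k$.

If (3) is dropped, little more than such an improvement is known about step (2). So we look for a forecasting rule which *no* sequence $\{x_k\}$ can beat by a fixed margin forever.

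The usual rules lack this property. On the unit disc of $\mathbb C$, take the monotone bifunction $f(y,x)=-\langle iy,x\rangle$.

1. If $y_k=x_k+\theta(x_k-x_{k-1})$, then $x_k=e^{ik\pi/3}$ gives $f(y_k,x_{k+1})=-\sqrt3/2$ for every $\theta$.
2. If $y_k=(x_1+\dots+x_k)/k$, as in the method of successive averages, then $x_k=e^{i\log k}$ gives $y_k-x_{k+1}/(1+i)\to0$. Hence $f(y_k,x_{k+1})\to-1/2$.

Guarantees against arbitrary sequences are known in deterministic calibration (Kakade and Foster 2008), but there each forecast requires the solution of a fixed point problem.

**Our Contribution** Put $H_k=1+\frac12+\dots+\frac1k$. We show that the fixed linear rule

$$y_k=\frac1{H_k}\sum_{j=1}^k\frac{x_{k+1-j}}{j}\tag{4}$$

has the required property. If $K$ is bounded and $f$ is uniformly continuous, pseudo-monotone and semistrictly quasi-convex in its second argument, then

$$\limsup_{k\to\infty}f(y_k,x_{k+1})\ge0\quad\text{for every sequence }\{x_k\}\subset K.$$

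Theorem 4.5 is a dimension-free quantitative form of this inequality. Applied to (2), it removes strong quasi-convexity and all three conditions in (3). The conclusion concerns the best iterates; we do not prove convergence of the whole sequence.

For monotone, convex, Lipschitz continuous bifunctions we prove the inequality on average with error $O(1/\log n)$. This order is optimal for arbitrary sequences. We also show that, on the pseudo-monotone class in unrestricted dimension, logarithmic rates are unavoidable for deterministic feasible inertial rules even with exact proximal steps.

**Outline** Section 3 gives definitions and compares (4) with dyadic averages. Section 4 contains the algorithm and its analysis. Section 5 constructs worst-case examples, and Section 6 concludes.

## 3 Preliminaries

**Definition 3.1** The bifunction $f$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;

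(ii) *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Definition 3.2** A function $h:K\to\mathbb R$ is

(i) *quasi-convex* if its sublevel sets are convex;

(ii) *semistrictly quasi-convex* if $h(x)<h(y)$ implies $h(tx+(1-t)y)<h(y)$ for $0<t<1$;

(iii) *strongly quasi-convex* with modulus $\gamma>0$ if, for all $x,y\in K$ and $t\in[0,1]$,
$$h(tx+(1-t)y)\le\max\{h(x),h(y)\}-t(1-t)\tfrac\gamma2\|x-y\|^2 .$$

Convex, pseudo-convex and strongly quasi-convex functions are semistrictly quasi-convex. A continuous semistrictly quasi-convex function is quasi-convex (Cambini and Martein 2009).

For $\beta\in(0,\infty]$, with $1/\infty=0$, the *proximal gap* is

$$G_\beta(y)=-\inf_{x\in K}\Big\{f(y,x)+\frac1{2\beta}\|x-y\|^2\Big\}\ge0 .$$

It is nondecreasing in $\beta$, and $S=\{y\in K:G_\infty(y)=0\}$. If $K$ has diameter $D$, then $G_\infty\le G_\beta+D^2/(2\beta)$.

A *dyadic interval* of length $2^l$ is a set $\{m2^l,\dots,(m+1)2^l-1\}$ with $m\in\mathbb Z$. For a sequence $u$ in $\mathcal H$, let $\bar u(I)$ be its mean over $I$, and let $\operatorname{Var}_I(u)$ be the mean of $\|u_k-\bar u(I)\|^2$ over $I$. The operator $E_l$ replaces $u$ by its mean on each dyadic interval of length $2^l$.

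The next lemma does not involve $f$. Its proof combines almost orthogonality with the comparison of moving and dyadic averages used by Jones et al. (1998).

**Lemma 3.3** *There is an absolute constant $A\ge2$ with the following property. Let $N\ge1$, let $x_1,\dots,x_{2^{N+1}}$ lie in a set of diameter at most $1$, and define $y_k$ by (4). Put $\xi_k=x_{k+1}$, and for $k\in I_0:=\{2^N,\dots,2^{N+1}-1\}$ put*

$$\tilde y_k=\frac1N\sum_{l=1}^N(E_l\xi)_k,\qquad e_k=y_k-\tilde y_k .$$

*Then*

$$2^{-N}\sum_{k\in I_0}\|e_k\|^2\le\frac{A^2}{N^2},\qquad \operatorname{Var}_I(e)\le\frac{A^2}{N^2}\quad\text{for every dyadic }I\subset I_0.\tag{5}$$

*Proof* Translate so that $x_1=0$, and extend $\xi$ by zero to $\mathbb Z$. Then $\|\xi_k\|\le1$. On $\ell^2(\mathbb Z;\mathcal H)$ let $(Tu)_k=u_{k-1}$, and for $l\ge1$ define

$$P_l=\sum_{2^{l-1}\le j<2^l}\frac{T^j}j,\qquad m_l=\sum_{2^{l-1}\le j<2^l}\frac1j,\qquad Q_l=P_l-m_lE_l .$$

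We have $m_l\le1$ and $0\le m_l-\log2\le2^{-l}$. The convolution kernels of $P_l(\mathrm{Id}-T)$ and $P_l^*(\mathrm{Id}-T)$ have $\ell^1$ norm $2^{2-l}$.

The operators $\Delta_s=E_{s-1}-E_s$, $s\ge1$, are mutually orthogonal projections whose sum is the identity. Let $u=\Delta_su$.

**Case I:** $s\le l$. Then $E_lu=0$, and $u$ sums to zero on each dyadic interval of length $2^s$. Its partial sums within these intervals form a sequence $g$ with $u=(\mathrm{Id}-T)g$ and $\|g\|\le2^s\|u\|$. Hence $\|Q_lu\|\le4\cdot2^{s-l}\|u\|$.

**Case II:** $s>l$. Then $E_lu=u$, and $u$ is constant on dyadic intervals of length $2^{s-1}$. For $j<2^l$ this gives $\|T^ju-u\|^2\le4j2^{1-s}\|u\|^2$. Hence $\|Q_lu\|\le\sqrt8\,2^{(l-s)/2}\|u\|$.

Both estimates also hold for $Q_l^*$. Taking the geometric mean of the bounds for $Q_l\Delta_s$ and $Q_l^*\Delta_{s'}$, we obtain

$$\|\Delta_{s'}Q_l\Delta_s\|\le4\cdot2^{-|l-s|/4}\,2^{-|l-s'|/4}.$$

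Summing over $s,s',l$ and using the Cauchy–Schwarz and Young inequalities gives, for every $i$,

$$\Big\|\sum_{l=1}^iQ_l\Big\|\le B:=4\Big(\sum_{j\in\mathbb Z}2^{-|j|/4}\Big)^2 .$$

Put $w=\sum_{l=1}^NQ_l\xi$, and let $I\subset I_0$ be dyadic of length $2^i$. On $I$, the sum of the terms with $l\le i$ depends only on the values of $\xi$ on $I$ and on the preceding interval of the same length. Its mean square over $I$ is therefore at most $2B^2$.

For $l>i$, the sequence $Q_l\xi$ changes by at most $2^{2-l}$ between consecutive points of $I$. The sum of these terms thus has oscillation at most $4$ on $I$. Consequently $\operatorname{Var}_I(w)^{1/2}\le\sqrt2B+4$, and the mean square of $w$ over $I_0$ is at most $2B^2$.

Finally, let $H=\sum_{l=1}^Nm_l$. We have $0\le H-N\log2\le1$, and $0\le H_k-H\le1$ for $k\in I_0$. Hence

$$\Big\|y_k-\frac1H\sum_{l=1}^N(P_l\xi)_k\Big\|\le\frac2H,\qquad\Big\|\tilde y_k-\frac1H\sum_{l=1}^Nm_l(E_l\xi)_k\Big\|\le\frac2H .$$

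So $\|e_k-w_k/H\|\le4/H$, and (5) holds with $A=(\sqrt2B+8)/\log2$. □

## 4 Main Results

**Assumption 4.1** The set $K$ has finite diameter $D>0$, and the following hold.

(B1) $f(x,x)=0$ for all $x\in K$, and $f$ is uniformly continuous on $K\times K$.

(B2) $f$ is pseudo-monotone on $K$.

(B3) $f(y,\cdot)$ is semistrictly quasi-convex on $K$ for every $y\in K$.

We denote the modulus of continuity of $f$ by
$$\omega(s)=\sup\{|f(y,x)-f(y',x')|:\ \|y-y'\|\le s,\ \|x-x'\|\le s\}.$$

**Algorithm 1** Proximal Point Algorithm with Harmonic Inertia

1. Choose $x_1\in K$ and step sizes $\beta_k\in(0,\infty]$. Set $k=1$.
2. Compute $y_k$ by (4) and $x_{k+1}$ by (2).
3. If $k=2^{N+1}-1$ for some $N\ge1$, let $k(N)$ maximize $f(y_j,x_{j+1})$ over $2^N\le j<2^{N+1}$, and output $u_N=y_{k(N)}$.
4. Increase $k$ by one and return to Step 2.

**Remark 4.2** The points $y_k$ belong to $K$. Step (2) has a solution, since its objective is weakly lower semicontinuous and $K$ is weakly compact. Moreover,

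$$y_k=x_k+\sum_{j=1}^{k-1}\theta_{k,j}(x_{k+1-j}-x_{k-j}),\qquad\theta_{k,j}=\frac{H_j}{H_k}-1\in(-1,0),$$

so every inertial parameter is negative.

### 4.1 Convergence Analysis for Pseudo-monotone Bifunctions

We locate a good index by repeatedly halving $I_0$. Along the way we carry an auxiliary point $p$ at which the mean of $\xi$ over the current interval is almost non-improving. This point plays the role of a guide in the sense of Krasovskii and Subbotin (1988).

In the next two lemmas, Assumption 4.1 holds and $C\subset K$ is a finite-dimensional compact convex set with $0<\operatorname{diam}C\le1$. Let $U$ be its relative interior. For $p\in U$, let $\Lambda(p)$ be the set of affine functions $\ell$ on $C$ such that

$$\ell(p)=0,\qquad\max_C\ell=1,\qquad f(p,z)\ge0\ \text{ for all }z\in U\text{ with }\ell(z)\ge0 .$$

These are normalized subgradients of the type introduced by Greenberg and Pierskalla (1973). They appear only in the analysis.

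**Lemma 4.3** *The set $\Lambda(p)$ is nonempty for every $p\in U$. If $\ell\in\Lambda(p)$, $z\in U$, $\ell(z)\ge0$ and $p'\in[p,z]$, then $\ell'(z)\ge0$ for some $\ell'\in\Lambda(p')$.*

*Proof* We first show that such an $\ell'$ exists whenever $p',z\in U$ and $f(p',\cdot)\ge0$ on $[p',z]$. The set $Z=\{x\in U:f(p',x)<0\}$ is convex and open in the affine hull of $C$.

If $Z$ is empty, take any nonconstant affine $\ell'$ vanishing at $p'$, with its sign chosen so that $\ell'(z)\ge0$. Otherwise, separation gives an affine $\ell'$ that is negative on $Z$ and nonnegative on $[p',z]$. By (B3), $p'$ lies in the closure of $Z$, so $\ell'(p')=0$.

In both cases $\max_C\ell'>0$ because $p'\in U$, and we normalize. Taking $z=p'$ proves the first assertion.

For the second assertion we may assume $p'\ne p$. Since $\ell(p')\ge0$, we have $f(p,p')\ge0$, and so $f(p',p)\le0$ by (B2). Suppose that $f(p',x)<0$ for some $x\in[p',z]$. Then $p'$ lies strictly between $p$ and $x$. It follows that $f(p',p')<0$, by quasi-convexity if $f(p',p)<0$ and by (B3) if $f(p',p)=0$. This contradicts (B1), so $f(p',\cdot)\ge0$ on $[p',z]$. □

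Fix $r\in(0,1]$ and define

$$\sigma=r^3/8,\qquad\Phi_\rho(v)=\sigma^{-2}\max\{\|v\|-\rho,0\}^2 .$$

Thus $\sigma^2\Phi_\rho$ is the squared distance to a ball. Comparing $v\pm h$ with the projection of $v$ onto this ball gives

$$\tfrac12\Phi_\rho(v+h)+\tfrac12\Phi_\rho(v-h)\le\Phi_\rho(v)+\sigma^{-2}\|h\|^2.\tag{6}$$

**Lemma 4.4** *Let $0<\tau\le r^2/2$, $t\ge0$, $\rho\ge r$ and $0\le b\le r$. Suppose that $c\in\mathcal H$, $M,p\in U$ and $\ell\in\Lambda(p)$ satisfy*

$$\Phi_\rho(c-tp)-\ell(M)\le b .$$

*Suppose also that $t\ge r^2/2$ or $\|c-tp\|\le\rho$. Then there are $p'\in U$ and $\ell'\in\Lambda(p')$ with*

$$\Phi_{\rho+r\tau}\big(c+\tau M-(t+\tau)p'\big)-\ell'(M)\le b.\tag{7}$$

*Proof* Write $v=c-tp$, $d=M-p$ and $v'=c+\tau M-(t+\tau)p'$. Note that $\|d\|\le1$.

**Case I:** $a:=-\ell(M)\ge0$. Then $a\le r$. Choose $w\in C$ with $\ell(w)=1$, and put

$$z=\frac{M+aw}{1+a}\in U,\qquad p'=\frac{tp+\tau z}{t+\tau}.$$

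We have $\ell(z)=0$ and $\|z-M\|\le r$. Lemma 4.3 gives $\ell'\in\Lambda(p')$ with $\ell'(z)\ge0$, so $-\ell'(M)\le a\ell'(w)\le a$. Also $v'=v+\tau(M-z)$, so $\Phi_{\rho+r\tau}(v')\le\Phi_\rho(v)$. This proves (7).

**Case II:** $\ell(M)>0$, and $\|v-\mu d\|\le\rho$ for some $\mu\in[0,t]$. Put
$$p'=p+\frac{\mu+\tau}{t+\tau}\,d\in[p,M].$$
Then $v'=v-\mu d$, so the first term of (7) vanishes. Lemma 4.3 gives $\ell'\in\Lambda(p')$ with $\ell'(M)\ge0$, and (7) follows.

**Case III:** $\ell(M)>0$, and $\|v-\mu d\|>\rho$ for all $\mu\in[0,t]$. We keep $p'=p$ and $\ell'=\ell$, so that $v'=v+\tau d$.

Since $\|v\|>\rho$, we have $t\ge r^2/2$. Since $\Phi_\rho(v)\le b+\ell(M)\le2$, we have $\|v\|-\rho\le2\sigma$. Taking $\mu=r^2/2$ gives

$$2\mu\langle v,d\rangle\le\|v\|^2-\rho^2+\mu^2\le4\sigma\|v\|+\mu^2 .$$

As $\|v\|\ge r$, it follows that $\langle v,d\rangle/\|v\|\le2\sigma/\mu+\mu/(2r)=3r/4$. Therefore

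$$\|v+\tau d\|\le\|v\|+\tau\frac{\langle v,d\rangle}{\|v\|}+\frac{\tau^2}{2\|v\|}\le\|v\|+r\tau .$$

Again $\Phi_{\rho+r\tau}(v')\le\Phi_\rho(v)$, and (7) holds. □

We now prove the main theorem. Its sequence is arbitrary and need not satisfy (2).

**Theorem 4.5** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 4.1 holds, let $\{x_k\}$ be any sequence in $K$, and define $y_k$ by (4). Then for every $N\ge1$ there are an index $k$ with $2^N\le k<2^{N+1}$ and points $p,z\in K$ such that*

$$f(p,z)\ge0,\qquad\max\{\|p-y_k\|,\|z-x_{k+1}\|\}\le C_0DN^{-2/7}.$$

*In particular,*

$$\max_{2^N\le k<2^{N+1}}f(y_k,x_{k+1})\ge-\varepsilon_N,\qquad\varepsilon_N:=\omega\big(C_0DN^{-2/7}\big)\to0.\tag{8}$$

*Proof* Rescale the norm so that $D=1$. With $A$ from Lemma 3.3, put

$$\tau=1/N,\qquad r=(8A\tau)^{2/7},\qquad C_0=(A+1)(8A)^{2/7}.$$

The required distance bound is then $(A+1)r$. If it exceeds $1$, take $p=z=y_k$. So assume $(A+1)r\le1$. With $\sigma=r^3/8$ we have

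$$A^2\tau^2=r\sigma^2,\qquad \tau\le A\tau\le r^2/2.\tag{9}$$

Let $C$ be the convex hull of $x_1,\dots,x_{2^{N+1}}$. The claim is trivial if $C$ is a point. Otherwise it suffices to treat sequences in the relative interior $U$ of $C$. Indeed, we can replace $x_j$ by $(1-s)x_j+sx^\circ$ with $x^\circ\in U$ and let $s\downarrow0$, using the compactness of $C$ and the continuity of $f$.

We use the notation of Lemma 3.3. We construct dyadic intervals $I_0\supset I_1\supset\dots\supset I_N$ with $|I_i|=2^{N-i}$, points $p_i\in U$ and functions $\ell_i\in\Lambda(p_i)$. Writing

$$t_i=i\tau,\qquad\rho_i=r(1+t_i),\qquad c_i=\tau\sum_{j<i}\bar\xi(I_j)+\bar e(I_i),$$

we require that

$$\Phi_{\rho_i}(c_i-t_ip_i)-\ell_i\big(\bar\xi(I_i)\big)+\sigma^{-2}\operatorname{Var}_{I_i}(e)\le r.\tag{10}$$

For $i=0$, take $p_0=\bar\xi(I_0)$ and any $\ell_0\in\Lambda(p_0)$. By (5), $\|c_0\|\le A\tau\le r$. The first two terms of (10) therefore vanish, and the third is at most $r$ by (5) and (9).

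Suppose that (10) holds for some $i<N$. By (5), the mean of $e$ changes by at most $A\tau$ when a dyadic interval is replaced by one of its halves. Hence $\|\bar e(I_i)\|\le A(t_i+\tau)$. If $t_i<r^2/2$, then

$$\|c_i-t_ip_i\|\le(A+1)t_i+A\tau\le r\le\rho_i .$$

So Lemma 4.4 applies with $M=\bar\xi(I_i)$ and $b=r-\sigma^{-2}\operatorname{Var}_{I_i}(e)\in[0,r]$. It gives $p_{i+1}$ and $\ell_{i+1}$ such that the vector $v'=c_i+\tau\bar\xi(I_i)-t_{i+1}p_{i+1}$ satisfies

$$\Phi_{\rho_{i+1}}(v')-\ell_{i+1}\big(\bar\xi(I_i)\big)+\sigma^{-2}\operatorname{Var}_{I_i}(e)\le r.\tag{11}$$

Let $I^\pm$ be the two halves of $I_i$, and write $\bar e(I^\pm)=\bar e(I_i)\pm h$. Choosing $I_{i+1}=I^\pm$ makes $c_{i+1}-t_{i+1}p_{i+1}=v'\pm h$. Moreover,

$$\tfrac12\big(\bar\xi(I^+)+\bar\xi(I^-)\big)=\bar\xi(I_i),\qquad\tfrac12\big(\operatorname{Var}_{I^+}(e)+\operatorname{Var}_{I^-}(e)\big)=\operatorname{Var}_{I_i}(e)-\|h\|^2 .$$

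By (6), the left side of (10) at level $i+1$, averaged over the two choices, is at most the left side of (11). One of the halves therefore satisfies (10), which completes the induction.

At the last level we have $I_N=\{k\}$, $t_N=1$, $\bar\xi(I_N)=x_{k+1}$ and $c_N=\tilde y_k+e_k=y_k$. With $p=p_N$ and $\ell=\ell_N$, (10) reads

$$\Phi_{2r}(y_k-p)-\ell(x_{k+1})\le r .$$

Since $\ell\le1$ on $C$, this gives $\|y_k-p\|\le2r+2\sigma\le3r\le(A+1)r$. It also gives $\ell(x_{k+1})\ge-r$. Choose $w\in C$ with $\ell(w)=1$, and put $z=(x_{k+1}+rw)/(1+r)\in U$. Then $\|z-x_{k+1}\|\le r$ and $\ell(z)\ge0$, so $f(p,z)\ge0$. □

**Theorem 4.6** *Suppose Assumption 4.1 holds, and let $\{u_N\}$ be generated by Algorithm 1 with arbitrary step sizes. Then*

$$G_{\beta_{k(N)}}(u_N)\le\varepsilon_N.\tag{12}$$

*Moreover, the following hold.*

(a) *If $\beta_k\to\infty$, then $G_\infty(u_N)\to0$. If also $K$ is compact, then $S\neq\emptyset$ and $\operatorname{dist}(u_N,S)\to0$.*

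(b) *If $\beta_k\ge\beta>0$, $K$ is compact, and each $f(y,\cdot)$ is convex or is differentiable and pseudo-convex, then $\operatorname{dist}(u_N,S)\to0$.*

(c) *If $\beta_k\ge\beta>0$ and each $f(y,\cdot)$ is strongly quasi-convex with modulus $\gamma$, then $S=\{\bar x\}$ and*

$$\|u_N-\bar x\|^2\le\frac{8(\gamma+1/\beta)}{\gamma^2}\,\varepsilon_N .$$

*Proof* By (2), $G_{\beta_k}(y_k)\le-f(y_k,x_{k+1})$. So (12) follows from (8).

(a) We have $G_\infty(u_N)\le\varepsilon_N+D^2/(2\beta_{k(N)})\to0$. By continuity, every cluster point of $\{u_N\}$ lies in $S$.

(b) Every cluster point $u$ satisfies $G_\beta(u)=0$. Thus
$$f(u,u+t(x-u))\ge-\frac{t^2}{2\beta}\|x-u\|^2\qquad\forall x\in K,\ t\in(0,1].$$
All feasible directional derivatives of $f(u,\cdot)$ at $u$ are therefore nonnegative. Hence $u$ minimizes $f(u,\cdot)$ on $K$, that is, $u\in S$.

(c) Let $u,z\in K$ satisfy $f(u,z)\le0$. Testing $G_\beta(u)$ at $u+t(z-u)$ with $t=\gamma/(2\gamma+2/\beta)$ gives

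$$G_\beta(u)\ge\frac t2\Big(\gamma(1-t)-\frac t\beta\Big)\|z-u\|^2=\frac{\gamma^2\|z-u\|^2}{8(\gamma+1/\beta)}.\tag{13}$$

By (B2), at least one of $f(u_N,u_{N'})$ and $f(u_{N'},u_N)$ is nonpositive. So (12) and (13) show that $\{u_N\}$ is a Cauchy sequence. Its limit $u$ satisfies $G_\beta(u)=0$. By (13), $f(u,z)>0$ for all $z\ne u$, so $u\in S$.

Finally, every $\bar x\in S$ satisfies $f(u_N,\bar x)\le0$ by (B2). Then (13) gives the estimate, and with it uniqueness. □

**Remark 4.7**

(a) The proximal term is not essential. If $x_{k+1}\in K$ merely satisfies $f(y_k,x_{k+1})\le-\alpha G_\infty(y_k)$ for a fixed $\alpha\in(0,1]$, then (8) gives $G_\infty(u_N)\le\varepsilon_N/\alpha$.

(b) Plain quasi-convexity cannot replace (B3) in Theorem 4.5. On the unit disc of $\mathbb C$, the bifunction $f(y,x)=\min\{0,\langle y,y-x\rangle\}$ is quasi-convex in $x$. It is pseudo-monotone because it is nonpositive.

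Take $x_k=e^{i\sqrt k}$. The terms with $j\le\sqrt k$ in the sum in (4) contribute $\frac12(\log k)x_{k+1}+O(1)$. The other terms contribute $O(1)$ by partial summation, since $\sum_{j\le m}x_j=O(\sqrt m)$. Thus $y_k-\frac12x_{k+1}\to0$ and $f(y_k,x_{k+1})\to-\frac14$.

(c) The existence statements in Theorem 4.6 are known (Fan 1972; Després and Pischke 2026a). The new content is the approximation by Algorithm 1.

### 4.2 Convergence Analysis for Monotone Bifunctions

For monotone convex bifunctions, the inequality holds on average and with a better rate.

**Theorem 4.8** *Let $K$ have finite diameter $D$. Suppose that $f$ vanishes on the diagonal and is monotone, convex in its second argument and $L$-Lipschitz in its first. Let $\{x_k\}$ be any sequence in $K$, and define $y_k$ by (4). Then for every $N\ge1$,*

$$2^{-N}\sum_{2^N\le k<2^{N+1}}f(y_k,x_{k+1})\ge-\frac{ALD}{N}.$$

*Proof* Let $k$ be uniformly distributed on $I_0$, and write $\mathbb E$ for the expectation. The variables $M_i=(E_{N-i}\xi)_k$, $0\le i\le N$, form a martingale for the dyadic filtration, and $M_N=x_{k+1}$. The conditional expectations of $\tilde y=\tilde y_k$ are

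$$Y_i=\frac1N\Big(\sum_{j<i}M_j+(N-i)M_i\Big),\qquad0\le i\le N-1.$$

We have $Y_0=M_0$, $Y_{N-1}=\tilde y$ and $Y_i-Y_{i-1}=\frac{N-i}N(M_i-M_{i-1})$. With $a_i=i/(N-i)$, summation by parts gives

$$M_{N-1}-\tilde y=\sum_{i=1}^{N-1}a_i(Y_i-Y_{i-1})=\sum_{i=0}^{N-2}(a_{i+1}-a_i)(\tilde y-Y_i).$$

Since $a_i$ is increasing, this expresses $\tilde y$ as a convex combination of $M_{N-1}$ and the $Y_i$. Convexity of $f(\tilde y,\cdot)$ yields

$$0\le f(\tilde y,M_{N-1})+\sum_{i=0}^{N-2}(a_{i+1}-a_i)f(\tilde y,Y_i).$$

By monotonicity and the conditional Jensen inequality,
$$\mathbb Ef(\tilde y,Y_i)\le-\mathbb Ef(Y_i,\tilde y)\le-\mathbb Ef(Y_i,Y_i)=0 .$$

Hence $\mathbb Ef(\tilde y,M_N)\ge\mathbb Ef(\tilde y,M_{N-1})\ge0$, where the first step is again Jensen's inequality. By Lemma 3.3, replacing $\tilde y_k$ by $y_k$ costs at most $L\,\mathbb E\|e_k\|\le ALD/N$. □

For Algorithm 1, the average of $G_{\beta_k}(y_k)$ over the $N$-th block is therefore at most $ALD/N$ under these assumptions.

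## 5 Worst-Case Examples

We now show that logarithmic rates are inherent in inertial rules. Fix $n\ge1$, and regard $\mathbb C^n$ as a real Hilbert space with $\langle u,w\rangle=\operatorname{Re}\sum_m u_m\bar w_m$. Let $K$ be its closed unit ball, and put
$$\varphi(y,x)=-\langle iy,x\rangle .$$
This bifunction is bilinear, skew-symmetric and $1$-Lipschitz in each argument on $K$.

The next lemma is a form of the logarithmic growth of triangular truncation (Kwapień and Pełczyński 1970).

**Lemma 5.1** *There are unit vectors $v_1,v_2,\dots$ in $\mathbb C^n$ and a number $\varepsilon\in[1/(2H_n),1]$ such that $\varphi(v_j,v_k)=-\varepsilon$ whenever $0<k-j\le n$.*

*Proof* For $1\le m\le n$ put $\alpha_m=(2m-1)\pi/(2n)$ and $q_m=\frac1n\cot(\alpha_m/2)\in(0,2/m]$. We use the identities

$$\cot\frac\alpha2\,\sin l\alpha=1+2\sum_{j=1}^{l-1}\cos j\alpha+\cos l\alpha,\qquad\sum_{m=1}^n\cos j\alpha_m=0\quad(0<j<2n).$$

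They give $\sum_mq_m\sin l\alpha_m=1$ for $1\le l\le n$. In particular, $1\le\sum_mq_m\le2H_n$.

Let $\varepsilon=1/\sum_mq_m$ and $v_k=(\sqrt{\varepsilon q_m}\,e^{ik\alpha_m})_{m=1}^n$. Then $\varphi(v_j,v_k)=-\varepsilon\sum_mq_m\sin((k-j)\alpha_m)=-\varepsilon$. □

**Remark 5.2** Take $x_k=v_k$. Every affine combination $y_k$ of the last $n$ iterates satisfies $\varphi(y_k,x_{k+1})=-\varepsilon$. With $n=2^{N+1}$, this shows that no inertial rule improves the order $1/N$ in Theorem 4.8. With $n$ fixed, it shows that no rule of bounded memory satisfies $\limsup_k f(y_k,x_{k+1})\ge0$ for all sequences and all problems obeying Assumption 4.1.

The next theorem concerns exact proximal steps. An *inertial rule* here is a deterministic procedure that chooses $\beta_k$ and
$$y_k\in K\cap\operatorname{aff}\{x_1,\dots,x_k\}$$
from the knowledge of $x_1,\dots,x_k$ and of the functions $f(y_j,\cdot)$, $j<k$. The coefficients may have either sign and may be chosen adaptively. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin (1983).

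**Theorem 5.3** *Let $\beta\in(0,\infty]$ and $x_1=v_1$, and fix an inertial rule that always chooses $\beta_k\ge\beta$. There is a bifunction $f$ on $K$ that satisfies Assumption 4.1 and is $2$-Lipschitz in each argument, such that for all $k\le n$ step (2) has a unique solution and*

$$G_{\beta_k}(y_k)\ge\frac1{272}\min\Big\{\frac1{H_n},\frac\beta{H_n^2}\Big\}.$$

*Proof* Put

$$\kappa=\frac\varepsilon{32},\qquad\lambda=\frac\varepsilon{\varepsilon+16/\beta},\qquad\delta=\frac{\varepsilon\lambda}4,\qquad\psi(s)=\begin{cases}\kappa s-\delta,&s\le0,\\ \delta s/8-\delta,&s>0.\end{cases}$$

Since $\lambda\ge\min\{1,\varepsilon\beta\}/17$, it suffices to prove $G_{\beta_k}(y_k)\ge\delta$.

*Construction.* When the rule has chosen $y_k$, let $B_k$ be the open ball of radius $\varepsilon/4$ about $y_k$, and let $R_k=(K\cap B_k)\setminus\bigcup_{j<k}B_j$. Define

$$W_k(y,x)=\max_{j\le k,\ R_j\ne\emptyset}\Big\{\|x-v_{j+1}\|^2-\frac{20}\varepsilon\operatorname{dist}(y,R_j)\Big\},$$

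$$g_k(y,x)=W_k(y,x)-W_k(y,y),\qquad f_k=\max\{\varphi,\psi\circ g_k\}.$$

Step $k$ is answered using $f_k$, and we finally set $f=f_n$.

*Consistency.* Let $J_k=\{j\le k:\operatorname{dist}(y_k,R_j)<\varepsilon/4\}$. The point $y_k$ lies in some $R_j$ with $j\le k$, so $W_k(y_k,\cdot)\ge0$. Every term with $\operatorname{dist}(y_k,R_j)\ge\varepsilon/4$ is at most $-1$ on $K$, and this includes all terms added after step $k$.

Hence $W_n(y_k,\cdot)$ and $W_k(y_k,\cdot)$ both equal the maximum over $J_k$ on $K$. It follows that $f(y_k,\cdot)=f_k(y_k,\cdot)$. Note also that $\|y_k-y_j\|<\varepsilon/2$ for $j\in J_k$.

*Properties of $f$.* Since $|g_n|\le4$, we have $\psi\circ g_n<0$. So $f$ has the same sign as $\varphi$. Thus it vanishes on the diagonal and is pseudo-monotone.

For every $c\in\mathbb R$, the function $f(y,\cdot)-c$ has the same sign as the convex function
$$\max\{\varphi(y,\cdot)-c,\ g_n(y,\cdot)-\psi^{-1}(c)\}.$$
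This implies (B3).

The function $\psi$ is $\kappa$-Lipschitz, while $g_n$ is $4$-Lipschitz in $x$ and $(40/\varepsilon+4)$-Lipschitz in $y$. So $f$ is $2$-Lipschitz in each argument.

*The iterates.* We show by induction that $x_k\in\operatorname{aff}\{v_1,\dots,v_k\}$. Suppose this holds up to index $k$. Then $y_j\in\operatorname{aff}\{v_1,\dots,v_j\}$, and so $\varphi(y_j,v_{j+1})=-\varepsilon$, for all $j\le k$.

Consider the strongly convex function

$$\Psi(x)=\kappa g_k(y_k,x)-\delta+\frac1{2\beta_k}\|x-y_k\|^2,$$

extended to $\mathbb C^n$ by taking the maximum over $J_k$. Its optimality condition shows that its minimizer is

$$x^+=y_k+\lambda_k(\bar v-y_k),\qquad\lambda_k=\frac\varepsilon{\varepsilon+16/\beta_k}\in[\lambda,1],$$

for some $\bar v\in\operatorname{conv}\{v_{j+1}:j\in J_k\}$. In particular, $x^+\in K\cap\operatorname{aff}\{v_1,\dots,v_{k+1}\}$.

For $j\in J_k$ we have $\varphi(y_k,v_{j+1})\le-\varepsilon/2$. Hence $\varphi(y_k,x^+)\le-\varepsilon\lambda_k/2$. So $x^+\neq y_k$, which gives $\Psi(x^+)<\Psi(y_k)=-\delta$ and $g_k(y_k,x^+)<0$.

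Also $g_k(y_k,x^+)\ge-4\|x^+-y_k\|\ge-8\lambda_k$. Therefore

$$\psi\big(g_k(y_k,x^+)\big)\ge-8\kappa\lambda_k-\delta\ge-\varepsilon\lambda_k/2\ge\varphi(y_k,x^+).$$

The objective in (2) thus equals $\Psi(x^+)$ at $x^+$. At any other $x\in K$ it is larger: it is at least $\Psi(x)$ if $g_k(y_k,x)\le0$, and at least $-\delta$ otherwise.

So $x_{k+1}=x^+$ is the unique solution of (2). This completes the induction, and $G_{\beta_k}(y_k)=-\Psi(x^+)>\delta$. □

## 6 Conclusion

On bounded sets, harmonic negative inertia drives the best proximal gap to zero for every uniformly continuous, pseudo-monotone, semistrictly quasi-convex equilibrium problem, whatever the step sizes. For Lipschitz continuous bifunctions and a fixed step size, the best dimension-free worst-case rate of a deterministic feasible inertial rule lies between the orders $(\log n)^{-2}$ and $(\log n)^{-2/7}$. For monotone, convex, Lipschitz continuous bifunctions and arbitrary sequences, the optimal order is exactly $1/\log n$.

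The constants are large and rule (4) stores all past iterates, so we make no claim of practical efficiency. Two questions remain open: the exact exponent in the pseudo-monotone case, and whether the gap tends to zero along the whole sequence.
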